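# Myopic Scheduling of Constrained Restless Bandits with Action-Dependent Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a constrained restless multi-armed bandit, arms are intermittently unavailable, and the chance of an outage may depend on whether the arm was played. We ask when the myopic policy remains exactly optimal for identical, positively correlated two-state arms that are observed only when played. The answer depends on the law of the outage length.

With geometric outages, the myopic policy is optimal on an explicit full-dimensional parameter region in which playing makes an outage more likely. It is also optimal when only played arms go down and their return time is log-concave. These results hold for any number of arms and plays, any horizon and any discount factor.

With outages of a fixed length of two or more slots that can also hit unplayed arms, the myopic policy is optimal on all instances if and only if playing has no effect on the outage probability. Any effect, of either sign and however small, gives instances with a loss proportional to the number of arms.

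## I. Introduction

Restless multi-armed bandits [1] model the allocation of a few servers among many evolving resources, such as channels, relays or sensors. These resources are often out of service, and using one can change the chance that this happens. A sensor that transmits may drain its battery. A channel that is left idle may be taken by another user.

### A. Constrained restless bandits

Kaza, Meshram, Mehta and Merchant [2] model this with hidden two-state arms whose availability depends on the action. They propose a *stochastic* model, with geometric outages, and a *semi-deterministic* model, with outages of fixed length. They state the same single-arm structural results for both. In their simulations the myopic policy is often close to the index and rollout policies.

For identical, positively correlated arms that are always available, the myopic policy is exactly optimal. We ask whether this survives action-dependent outages, and whether the two models give the same answer. They do not.

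### B. Related work

For always available arms, myopic optimality was proved for two arms in [3], for any number of arms in [4], and for multiple plays in [5]. Extensions cover multi-state arms [6], imperfect observations [7] and time-varying activation constraints [8]; see the review [9]. We know of no result in this line in which a play changes the later availability of the arm.

Index policies under availability constraints are studied in [2], [10], [11]. In blocking bandits [12] a played arm becomes unavailable for some time, but there is no hidden Markov state to track.

From [4], [5] we take the idea of proving an exchange inequality together with a bound of one reward unit. Those proofs use the round-robin order of the myopic policy, which outages destroy. We also use the pairing argument for the likelihood ratio order [13], fluid limits as in [14], and one Lagrange multiplier per slot as in [15].

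### C. Contributions

Let $a$ and $b$ be the probabilities that an available arm stays available when it is played and when it is not. In the stochastic model, let $c$ be the recovery probability.

1. In the stochastic model, the myopic policy is optimal if $a\le b$ and $a(1-b)\le c\le b$ (Theorem 1).
2. If only played arms go down, it is optimal for every log-concave return time, including a fixed one (Theorem 2).
3. In the semi-deterministic model with $b<1$ and outages of at least two slots, it is optimal on all instances exactly when $a=b$. We also give a full-dimensional failure region in the stochastic model (Theorem 3 and Corollary 2).

Theorems 1 and 2 each contain the optimality theorems of [4], [5] for positively correlated arms. The parameters we leave unresolved are listed in Section VI.

Section II describes the model. Sections III and IV contain the positive and negative results, and Section V gives a small example. Lemmas are proved in the Appendix.

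## II. Model Description and Preliminaries

There are $N$ arms, and slots are indexed by $t=0,1,\dots$. The states $X_n(t)\in\{0,1\}$ are independent Markov chains with common transition probabilities $p_{ij}$, unaffected by actions or availability. We assume
$$\lambda:=p_{11}-p_{01}\ge0 .$$

In each slot the decision maker sees which arms are available and plays $M\ge1$ of them, or all of them if there are fewer. An available arm that is not played is *rested*. A played arm reveals its state exactly, as in Experiment 0 of [2], and pays that state as reward.

The belief $\omega_n$ is the conditional probability that arm $n$ is in state 1. Put $\tau(x)=p_{01}+\lambda x$. The next belief is $\tau(X_n(t))$ if the arm is played and $\tau(\omega_n)$ otherwise.

### A. Availability models

An arm available in slot $t$ is next available in slot $t+D_1$ if played, and in slot $t+D_0$ if rested. These return times are drawn afresh, independently of everything else.

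*1) Stochastic:* An arm is available in the next slot with probability $a$, $b$ or $c$ according to whether it is played, rested or unavailable. In the notation of [2], $(a,b,c)=(\theta^1_1,\theta^0_1,\theta^0_0)$.

*2) Semi-deterministic:* The probabilities $a,b$ are as above, and each outage lasts $T_0$ slots. Thus $D_0,D_1\in\{1,d\}$ with $d=T_0+1$. The case $T_0=1$ is the stochastic model with $c=1$.

*3) Blocking:* $D_0=1$, and $D_1=D$ has an arbitrary law on $\{1,2,\dots\}$.

The *status* of an arm is its availability bit in the stochastic model. Otherwise it is the number of slots until the arm is available, with 0 meaning available now. Statuses are observed. The myopic policy does not use return times, so revealing them only strengthens the optimality results.

### B. Problem formulation

A policy is *myopic* if it always plays available arms with the largest beliefs. Its expected reward does not depend on how ties are broken, since available arms with equal beliefs are interchangeable.

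**Definition 1.** The myopic policy is *universally optimal* for an availability model if it maximizes the expected reward over $h$ slots for all $h,N,M$, all $p_{11}\ge p_{01}$, and all initial beliefs and statuses.

For slot rewards $R_t$ and $\beta<1$,
$$\sum_t\beta^tR_t=(1-\beta)\sum_{h\ge1}\beta^{h-1}\sum_{t<h}R_t .$$
Universal optimality therefore implies optimality for the infinite horizon discounted criterion of [2].

## III. Optimality of the Myopic Policy

### A. Value functions

Let $V_h$ be the optimal expected reward over $h$ slots, with $V_0=0$. It is symmetric in the arms. The reward of a fixed policy is affine in each initial belief, so $V_h$ is convex in each belief.

For a set $S$ of available arms, of any size, let $Q_h(S)$ be the value of playing $S$ now and acting optimally for $h-1$ further slots. We will prove the following property by induction.

> $(\mathrm A_h)$: For $1\le k\le h$, every state, every $S$, and all available $i,j\notin S$ with $\omega_i\ge\omega_j$,
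> $$0\le Q_k(S+i)-Q_k(S+j)\le1 .$$

Property $(\mathrm A_0)$ is void. By repeated exchanges, $(\mathrm A_h)$ implies that the myopic policy is optimal over $h$ or fewer slots.

Tag two arms, called *first* and *second*. Fix the beliefs and statuses of the other arms, and a set $S$ of available arms among them. Let $F_h(u,v)$ be the expected reward from playing $S$ now plus the expectation of $V_h$ in the next slot, when the tagged arms enter that slot with beliefs $\tau(u)$ and $\tau(v)$.

In this definition, the next status of the first arm is drawn as after a play. That of the second is drawn independently, from a law specified in each use. Define
$$G_{h+1}(x,y)=x+xF_h(1,y)+(1-x)F_h(0,y),$$
$$\Gamma_{h+1}(x,y)=G_{h+1}(x,y)-G_{h+1}(y,x).$$
Thus $G_{h+1}(x,y)$ is the value of playing $S$ and the first arm when the tagged beliefs are $x,y$. If the second arm has the law of a rested arm, then
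$$Q_{h+1}(S+i)-Q_{h+1}(S+j)=\Gamma_{h+1}(\omega_i,\omega_j).$$

Finally, define $\ell_h(v)$ like $F_h(1,v)$, except that the last $h$ slots use a myopic policy computed as if $v=1$. Any tie rule may be chosen.

### B. Structural results

The first lemma says that overestimating one arm costs at most one unit, whatever the horizon.

**Lemma 1.** Assume $(\mathrm A_h)$. Suppose a myopic policy is computed with initial belief $x$ for one arm whose true belief is $y\le x$. Then its expected reward over $h$ slots is at least $V_h-1$.

The proof is in Appendix A. Together with convexity, it gives the following bounds.

**Lemma 2.** Assume $(\mathrm A_h)$. For all $x,y$,
$$F_h(x,y)\le G_{h+1}(x,y)\le1+F_h(x,y).\tag{1}$$
For $x\ge y$,
$$\Gamma_{h+1}(x,y)\le1+F_h(x,y)-F_h(y,x),\tag{2}$$
$$\Gamma_{h+1}(x,y)\ge(x-y)\,[1+\ell_h(0)-F_h(0,1)],\tag{3}$$
$$\Gamma_{h+1}(x,y)\ge(x-y)\,[F_h(1,0)-F_h(0,1)].\tag{4}$$

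The proof is in Appendix B. We record the action-independent case, which is needed in Section IV.

**Corollary 1.** If $D_0$ and $D_1$ have the same law, the myopic policy is universally optimal.

*Proof.* When the second arm is rested, $F_h$ is symmetric. Hence (2) and (4) give $(\mathrm A_{h+1})$ from $(\mathrm A_h)$. ∎

When playing causes outages, $F_h(1,0)-F_h(0,1)$ can be negative, and (4) is too weak. We must then estimate the bracket in (3) directly.

### C. Stochastic availability

Write $F^s,G^s,\Gamma^s$ when the second arm is available in the next slot with probability $s$. These functions are affine in $s$.

**Lemma 3.** Let $h\ge1$, assume $(\mathrm A_h)$, and let the second arm be rested. For a suitable tie rule,
$$1+\ell_h(0)-F^b_h(0,1)\ge\mathbb E\big[(b-c)(1-\Gamma^a_h)+(c-a(1-b))(1-\Gamma^b_h)\big].$$
The expectation is over the next state of the other arms. The functions $\Gamma^s_h$ are evaluated at $(p_{11},p_{01})$ in that state, with the best $M-1$ other available arms played (all of them if there are fewer).

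The proof is in Appendix C.

**Theorem 1.** In the stochastic model, the myopic policy is universally optimal if
$$a\le b\qquad\text{and}\qquad a(1-b)\le c\le b .$$

*Proof.* Let $\Sigma_h(x,y)$ be the gain in $V_h$ from placing belief $x$ on an available arm and $y$ on an unavailable arm, compared with the opposite placement. We prove by induction that $(\mathrm A_h)$ holds and that, for $x\ge y$ and all states of the other arms,
$$\Sigma_h(x,y)\ge0,\qquad\Gamma_h^a(x,y)\le1\quad(\text{the latter for }h\ge1).$$
The case $h=0$ is trivial. Assume the claims for $h$ and let $x\ge y$. By symmetry of $V_h$,
$$F^s_h(x,y)-F^s_h(y,x)=(a-s)\,\mathbb E\,\Sigma_h(\tau x,\tau y).$$
So (2) gives $\Gamma^s_{h+1}\le1$ for $s\ge a$, in particular for $s=a$ and $s=b$. Also, (4) gives $\Gamma^0_{h+1}\ge0$.

For $s=b$, the bracket in (3) equals 1 if $h=0$. If $h\ge1$, it is nonnegative by Lemma 3, since $\Gamma_h^a,\Gamma_h^b\le1$. Hence $\Gamma^b_{h+1}\ge0$, which completes $(\mathrm A_{h+1})$. Since $0\le c\le b$, affinity in $s$ also gives $\Gamma^c_{h+1}\ge0$.

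To bound $\Sigma_{h+1}$, take an optimal set for the placement in which the available tagged arm has belief $y$, and use it for the other placement. If the set contains that arm, then $\Sigma_{h+1}\ge\Gamma^c_{h+1}\ge0$. Otherwise,
$$\Sigma_{h+1}(x,y)\ge(b-c)\,\mathbb E\,\Sigma_h(\tau x,\tau y)\ge0 .\qquad∎$$

**Remark 1.** For $b=1$, the theorem covers all $a$ and $c$. Its conditions also hold for the availability parameters of each of arms 7–12 in Experiment 1 of [2].

### D. Blocking

The law $q_k=\Pr(D=k)$ is *log-concave* if its support is an interval and $q_k^2\ge q_{k-1}q_{k+1}$. Deterministic, uniform and geometric laws are examples. Log-concavity implies
$$q_rq_{s+m}\le q_sq_{r+m}\qquad(1\le r\le s,\ m\ge0).\tag{5}$$

**Theorem 2.** In the blocking model with log-concave $D$, the myopic policy is universally optimal.

*Proof.* Here a superscript $s\ge1$ means that the second arm is next available after $s$ slots. A rested arm has $s=1$.

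Let $\Sigma_h^{r,s}(x,y)$ be the gain in $V_h$ from placing beliefs $x,y$ on arms with statuses $r,s$, compared with the opposite placement. It is antisymmetric in $(r,s)$. We prove by induction that $(\mathrm A_h)$ holds and that, for $x\ge y$,
$$\Sigma_h^{r,s}(x,y)\ge0\qquad(r\le s),\tag{6}$$
$$\mathbb E\big[\Gamma_h^{D-m}(x,y)\mid D>m\big]\le1\qquad(h\ge1,\ \Pr(D>m)>0).\tag{7}$$
The case $h=0$ is trivial. Assume the claims up to $h$.

*Upper bounds.* We have
$$F_h^s(x,y)-F_h^s(y,x)=\mathbb E\,\Sigma_h^{D-1,s-1}(\tau x,\tau y).$$
This is nonpositive for $s=1$, so (2) gives $\Gamma^1_{h+1}\le1$. Its sum over $s$ with weights $q_{s+m}$ equals
$$\sum_{r<s}(q_rq_{s+m}-q_sq_{r+m})\,\mathbb E\,\Sigma_h^{r-1,s-1}(\tau x,\tau y),$$
which is nonpositive by (5) and (6). Thus (2) gives (7) for $h+1$.

*Lower bound.* We show that $\ell_h(0)\ge F_h^s(0,1)-1$ for every $s$. Let system A be the one defining $\ell_h(0)$. Let system B run the myopic policy from $(u,v)=(0,1)$, so that it earns $F_h^s(0,1)$. Number the remaining slots $1,\dots,h$.

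Couple the systems so that the first arm returns in the same slot $D$, the untagged arms have the same randomness, and ties are broken by arm index. Both policies assign belief $\tau^t(1)$ to the second arm until it is played. Let $\sigma$ be the slot in which they would first play it if the first arm never returned. This slot, and that auxiliary trajectory up to it, are independent of $D$.

The rewards agree before slot $m=\min(D,\sigma)$, so we may suppose $m\le h$. In slot $m$ the true tagged beliefs are $(x,y)=(\tau^m(1),\tau^m(0))$ in A and $(y,x)$ in B.

- If $D\le\sigma$, the first arm is available. By (6), the optimal remaining value in A is at least that in B. By Lemma 1, A earns within one unit of its optimum.
- If $\sigma<D$, both systems play the same set, which contains the second arm, and both act optimally afterwards. The advantage of B is $\Gamma^{D-m}_{h-m+1}(x,y)$. Its conditional mean given $D>m$ is at most 1, by (7).

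This proves the claim. By (3), $\Gamma^s_{h+1}(x,y)\ge0$ for all $s$ and all $x\ge y$. In particular, $(\mathrm A_{h+1})$ holds.

*Inequality (6).* Let $r<s$. Take an optimal set for the placement with $y$ at status $r$, and use it for the other placement. If it contains a tagged arm, then $r=0$ and the gain is $\Gamma^s_{h+1}\ge0$. Otherwise the next statuses satisfy $(r-1)^+\le s-1$, and (6) for $h$ applies. ∎

If the bad state is absorbing, no condition on $D$ is needed.

**Lemma 4.** In the blocking model with arbitrary $D$, the myopic policy is optimal for every horizon on every instance with $p_{01}=0$.

The proof is in Appendix D.

## IV. Sub-optimality of the Myopic Policy

**Definition 2.** The myopic policy has *linear loss* for an availability model if there are $p_{11}\in(0,1)$, $\beta_0<1$ and $\eta>0$ with the following property. For every large $M$ there is an instance with $p_{01}=0$ and $N=O(M)$ on which its infinite horizon reward is at least $\eta M$ below the optimum, for every discount factor $\beta\in[\beta_0,1]$.

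### A. A test for linear loss

We study large systems in which useful arms run short at a late slot $T$. The shortage can make the marginal value of a play oscillate in earlier slots. This marginal value is $1-\chi_t$ in the notation below.

Let $f_0,f_1$ be the generating functions of $D_0,D_1$, and let $\mu_0,\mu_1$ be their means. In expectations, $D_0$ and $D_1$ are independent. Fix $\lambda\in(0,1)$ and $T\ge1$, and put $K=1/(1-f_1(\lambda))$. Define
$$W_t=\lambda^tK\quad(t\ge T),\qquad W_t=\mathbb E\,W_{t+D_0}\quad(t<T),$$
and $\psi_t=W_t-\mathbb E\,W_{t+D_1}$. Put $\chi_t=1$ for $t\ge T$, and extend backwards by
$$\chi_t=\psi_t+(1-\lambda^t)\,\mathbb E\,\chi_{t+D_1}.\tag{8}$$
For $t\ge T$ we have $\psi_t=\lambda^t$, so (8) holds for all $t\ge0$.

Let $\Lambda=\mathbb E\,\chi_{D_0}-\chi_0$. Since $\mathbb E\,\psi_{D_0}-\psi_0=\mathbb E[W_{D_1}-W_{D_1+D_0}]$, equation (8) gives
$$\Lambda=K(1-f_0(\lambda))\,\mathbb E[\lambda^{D_1};D_1\ge T]+\mathbb E\big[(1-\lambda^{D_0})\chi_{D_0+D_1}\big].\tag{9}$$

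**Lemma 5.** Consider the semi-deterministic model, or the stochastic model with $c>0$. If $\Lambda<0$ for some $\lambda$ and $T$ with $\Pr(D_1\le T)>0$, the myopic policy has linear loss.

The proof is in Appendix E.

### B. Failure regions

We use Pringsheim's theorem [16, Theorem IV.6]: a power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $R$.

**Theorem 3.** The myopic policy has linear loss in each of the following cases.

1. The semi-deterministic model with $T_0\ge2$, $b<1$ and $a\ne b$.
2. The stochastic model with $2c>1+b$, $a\ne b$ and $a\ne c/(1-b+c)$.

*Proof.* *Case 1.* Fix $T>d$, so that the first term of (9) vanishes, and let $\lambda\uparrow1$. Then $(1-\lambda)K\to1/\mu_1$. Backward induction gives
$$W_t-K\to-(t+\xi_{T-t})/\mu_1,$$
where $\xi_n=0$ for $n\le0$ and $\xi_n=\mu_0+\mathbb E\,\xi_{n-D_0}$ for $n\ge1$. By (8),
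$$\chi_t\to\chi_t^0:=1-\frac{\xi_{T-t}-\mathbb E\,\xi_{T-t-D_1}}{\mu_1}.$$
Hence $\Lambda/(1-\lambda)\to\rho_T:=\mathbb E[D_0\,\chi^0_{D_0+D_1}]$. Define $\rho_T$ by these formulas for all $T\ge0$. From
$$\sum_n\xi_n\zeta^n=\frac{\mu_0\zeta}{(1-\zeta)(1-f_0(\zeta))}$$
we obtain
$$\sum_{T\ge0}\rho_T\zeta^T=\frac{\mu_0}{1-\zeta}\left[1-\frac{\zeta^2f_0'(\zeta)f_1(\zeta)(1-f_1(\zeta))}{\mu_1(1-f_0(\zeta))}\right].\tag{10}$$
The only positive root of $f_0=1$ is 1, and the bracket tends to zero there. So the rational function (10) has no positive pole.

We show that it has a pole elsewhere. Here
$$f_0=b\zeta+(1-b)\zeta^d,\qquad f_1=a\zeta+(1-a)\zeta^d .$$
If $f_0(\zeta)=1$ and $f_0'(\zeta)=0$, then $b(d-1)\zeta=d$. This forces $\zeta>0$, where $f_0'>0$. Hence the roots of $f_0=1$ are simple, and there are $d-1\ge2$ of them other than 1.

As $a\ne b$, the values $(f_0,f_1)$ determine $(\zeta,\zeta^d)$. So none of these roots has $f_1=1$, and at most one has $f_1=0$. Any remaining root is a pole of (10).

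By Pringsheim's theorem, $\rho_T$ cannot be eventually nonnegative. Choose $T>d$ with $\rho_T<0$, take $\lambda$ close to 1, and apply Lemma 5.

*Case 2.* Put $\gamma=c-b$, so that $1-c<\gamma\le1$. For $s=b$ and $s=a$ respectively, $f_0$ and $f_1$ have the form
$$f(\zeta)=\frac{\zeta(s+(c-s)\zeta)}{1-(1-c)\zeta},\qquad1-f(\zeta)=\frac{(1-\zeta)(1+(c-s)\zeta)}{1-(1-c)\zeta}.\tag{11}$$

For $t<T$, both $W_t$ and $\mathbb E\,W_{t+D_1}$ have the form $K\,\mathbb E\lambda^\sigma$, where $\sigma$ is the first available slot at or after $T$. The arm is rested in slot $t$ for the former, played in slot $t$ for the latter, and rested afterwards in both.

The two probabilities of being available in slot $T$ differ by $(b-a)(-\gamma)^{T-t-1}$. Being available then raises $\mathbb E\lambda^\sigma$ by $\lambda^T(1-\lambda)/(1-(1-c)\lambda)$. Therefore
$$\psi_t=\frac{\lambda^T(b-a)}{1+(c-a)\lambda}(-\gamma)^{T-t-1}\qquad(t<T).$$

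Set $\lambda=1-T^{-2}$ and let $T\to\infty$. Since $\gamma>1-c$, we have $\mathbb E[D_i\gamma^{-D_i}]<\infty$ for $i=0,1$. For large $T$ and all $t<T$, we have $(1-\lambda^t)\,\mathbb E\gamma^{-D_1}\le1/2$. Backward induction in (8) then gives
$$|\chi_t|\le C\gamma^{T-t}\qquad(t\ge0),$$
with $C$ independent of $T$. For fixed $t$, it follows that $\chi_t-\psi_t=o(\gamma^T)$.

The first term of (9) is $O(\Pr(D_1\ge T))=o(T^{-2}\gamma^T)$. With $\zeta=-1/\gamma$, dominated convergence gives
$$\frac{\Lambda}{(1-\lambda)(-\gamma)^{T-1}}\to\frac{b-a}{1+c-a}\,\zeta f_0'(\zeta)f_1(\zeta).$$
By (11), $\zeta$ is a simple zero of $1-f_0$, and $f_1(\zeta)=0$ only if $a=c/(1-b+c)$. The limit is thus nonzero. So $\Lambda<0$ for all large $T$ of one parity, and Lemma 5 applies. ∎

**Corollary 2.** Consider the semi-deterministic model with $T_0\ge2$.

1. Outside the edge $\{b=1,\ 0<a<1\}$, the myopic policy is universally optimal if and only if $a=b$ or $b=1$.
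2. For all $(a,b)\in[0,1]^2$, it is optimal for every horizon on every instance with $p_{01}=0$ if and only if $a=b$ or $b=1$.

*Proof.* Necessity is Theorem 3. Corollary 1 covers $a=b$, Theorem 2 covers $(a,b)=(0,1)$, and Lemma 4 covers $b=1$ when $p_{01}=0$. ∎

**Remark 2.** For identical arms, any index that is strictly increasing in the belief gives the myopic policy. Both the positive and the negative results therefore apply to Whittle's index policy whenever its index has this property.

## V. Numerical Example

Failure does not require many arms. Take the semi-deterministic model with $a=1$, $b=0$ and $T_0=29$. Let $M=1$, $p_{01}=0$ and $\lambda=0.95$, with slots $0,\dots,59$.

Arms 1 and 2 are available in slot 0, with beliefs 1 and 0. Arms 3 and 4 have initial belief 1 and become available in slot 1. Compare the myopic policy with the policy that first plays arm 2, which is known to be bad, and is myopic afterwards.

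The second policy loses one unit in slot 0. Both policies then play a single arm in slots $1,\dots,29$. Under the myopic policy the two spare arms return together in slot 31, and only one can be tried. Under the second policy they return in slots 30 and 31, and both can be tried.

The extra trial is used if the arm in service is bad in slot 29. With $g_n=1+\lambda+\dots+\lambda^{n-1}$, the second policy gains
$$(1-\lambda^{29})\,\lambda^{30}\,(g_{30}-\lambda^{31}g_{29})-1\approx1.085 .$$

## VI. Conclusion

Myopic optimality survives action-dependent availability on a full-dimensional region of the stochastic model, and under log-concave blocking. With fixed outages of two or more slots that can hit rested arms, it survives no action dependence at all.

The classification is not complete. In the semi-deterministic model with $T_0\ge2$, the only case left open is $b=1$, $0<a<1$, $p_{01}>0$. In the stochastic model, parameters not covered by Corollary 1, Theorem 1 or Theorem 3 remain open. Noisy observations are not treated here.

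## References

[1] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[2] K. Kaza, R. Meshram, V. Mehta and S. N. Merchant, "Constrained restless bandits for dynamic scheduling in cyber-physical systems," arXiv:1904.08962.

[3] Q. Zhao, B. Krishnamachari and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[4] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," *Proc. Allerton Conf.*, 2009.

[6] Y. Ouyang and D. Teneketzis, "On the optimality of myopic sensing in multi-state channels," arXiv:1305.6993.

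[7] K. Liu, R. Weber and C. Zhang, "Low-complexity algorithm for restless bandits with imperfect observations," arXiv:2108.03812.

[8] K. Cohen, Q. Zhao and A. Scaglione, "Restless multi-armed bandits under time-varying activation constraints for dynamic spectrum access," *Proc. Asilomar Conf.*, 2014.

[9] J. Niño-Mora, "Markovian restless bandits and index policies: A review," *Mathematics*, vol. 11, 1639, 2023.

[10] S. Dayanik, W. Powell and K. Yamazaki, "Index policies for discounted bandit problems with availability constraints," *Adv. Appl. Probab.*, vol. 40, 2008.

[11] V. Mehta, R. Meshram, K. Kaza and S. N. Merchant, "Restless bandits with constrained arms: Applications in social and information networks," arXiv:1801.03634.

[12] S. Basu, R. Sen, S. Sanghavi and S. Shakkottai, "Blocking bandits," *Proc. NeurIPS*, 2019.

[13] J. G. Shanthikumar and D. D. Yao, "Bivariate characterization of some stochastic order relations," *Adv. Appl. Probab.*, vol. 23, 1991.

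[14] R. R. Weber and G. Weiss, "On an index policy for restless bandits," *J. Appl. Probab.*, vol. 27, 1990.

[15] D. B. Brown and J. E. Smith, "Index policies and performance bounds for dynamic selection problems," *Management Science*, vol. 66, 2020.

[16] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.

## Appendix

### A. Proof of Lemma 1

Let $j$ be the overestimated arm and $S_t$ the set played in slot $t$. By telescoping, the loss is
$$\mathbb E\sum_{t<h}\big[V_{h-t}-Q_{h-t}(S_t)\big],$$
evaluated at the true beliefs.

Since $\tau$ is nondecreasing, the computed belief of $j$ stays at least as large as its true belief until $j$ is played. Before that slot, $S_t$ excludes $j$ and is therefore myopic for the true beliefs too. After that slot, the computed and true beliefs agree. All these terms vanish by $(\mathrm A_h)$.

In the slot where $j$ is first played, write $S_t=S+j$. Either this set is myopic for the true beliefs, or $S+i$ is, where $i$ is the best rested arm and $\omega_i\ge\omega_j$. By $(\mathrm A_h)$, this term is at most 1. ∎

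### B. Proof of Lemma 2

We drop the horizon subscripts. The lower bound in (1) follows from convexity.

For the upper bound, use the myopic policy computed from $(1,y)$ when the truth is $(x,y)$. Its value is affine in $x$ and at most $F(x,y)$. It equals $F(1,y)$ at $x=1$, and by Lemma 1 it is at least $F(0,y)-1$ at $x=0$. Hence
$$xF(1,y)+(1-x)F(0,y)\le F(x,y)+1-x .$$
This proves (1), and (2) follows.

Let $x\ge y$. The function $\ell$ is affine. The difference $\Delta=F(1,\cdot)-\ell$ is convex, nonnegative and zero at 1, so it is nonincreasing. Thus $x\Delta(y)\ge y\Delta(x)$, which gives
$$xF(1,y)-yF(1,x)\ge x\ell(y)-y\ell(x)=(x-y)\ell(0).$$
Convexity of $F(0,\cdot)$ gives
$$(1-x)F(0,y)-(1-y)F(0,x)\ge-(x-y)F(0,1).$$
The two left sides sum to $\Gamma(x,y)-(x-y)$, which proves (3). Lemma 1 gives $\ell(0)\ge F(1,0)-1$, and (4) follows. ∎

### C. Proof of Lemma 3

Condition on the next state of the other arms, and let $S'$ be the set of arms described in the lemma. Put $x=p_{11}$ and $y=p_{01}$. No belief in that slot exceeds $x$. Break ties there in favour of the second arm, and then the first.

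Let $A$ be the reward over $h$ slots of the myopic policy computed from tagged beliefs $(x,x)$ when the truth is $(x,y)$. Let $B$ be the optimal value with tagged beliefs $(y,x)$. Both are expectations conditional on the statuses. We must bound the mean of $1+A-B$ over four cases.

*Neither arm is available.* Lemma 1 and symmetry give $1+A-B\ge0$.

*Only the second is available*, with probability $(1-a)b$. Then $A=G_h^c(y,x)$ and $B=G_h^c(x,y)$. So $1+A-B=1-\Gamma^c_h$.

*Only the first is available*, with probability $a(1-b)$. Lemma 1 gives $A\ge G^c_h(x,y)-1$. The set consisting of $S'$ and the first arm is within one exchange of a myopic set, so $B\le G_h^c(y,x)+1$. Hence $1+A-B\ge-(1-\Gamma^c_h)$.

*Both are available*, with probability $ab$. If $|S'|=M-1$, then $B=G_h^b(x,y)$. The policy defining $A$ plays the second arm with the best $M-1$ of all remaining available arms. By $(\mathrm A_h)$, this is at least as good as playing it with $S'$, so $A\ge G_h^b(y,x)$. If $|S'|<M-1$, all available arms are played and $A=B$. Since $\Gamma_h^b\ge0$, in either event $1+A-B\ge1-\Gamma_h^b$.

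The mean is therefore at least
$$ab(1-\Gamma_h^b)+(b-a)(1-\Gamma_h^c).$$
Affinity in $s$ gives
$$(b-a)(1-\Gamma_h^c)=(b-c)(1-\Gamma_h^a)-(a-c)(1-\Gamma_h^b).$$
Substituting this proves the lemma. ∎

### D. Proof of Lemma 4

Add $M$ dummy arms that have belief 0 and are always available. This permits idling. It cannot lower the optimal value and does not change the myopic reward. Lemmas 1 and 2 hold in the enlarged system with the same proofs.

A belief of 0 stays 0, so values no longer depend on the number or statuses of regular arms with belief 0. In checking $(\mathrm A_h)$, we may thus replace a dummy arm by an additional regular arm with belief 0. Also, $V_h$ is nonincreasing in each status, because an arm that returns early can be rested until it is needed.

Assume $(\mathrm A_h)$. For the lower bound in $(\mathrm A_{h+1})$, it suffices by (3) to show $1+\ell_h(0)\ge F_h(0,1)$ when the second arm is rested. This is trivial for $h=0$.

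For $h\ge1$, condition on the next state of the other arms, and let $S'$ be the best $M-1$ available among them. Replace the tagged pair by one arm that has belief $\lambda$ in that slot, is not observed in it, and is next available $s$ slots later. Let $U(s)$ be the value of playing $S'$ and then acting optimally. The function $U$ is nonincreasing.

From $(u,v)=(0,1)$, the second arm enters the slot with the largest possible belief $\lambda$. It is optimal to play it with $S'$. By (1), the value is at most $1+\mathbb E\,U(D)$.

For $\ell_h(0)$, break ties in favour of the second arm. It is played at once and found in state 0, together with the best $M-1$ remaining available arms. By $(\mathrm A_h)$, this is at least as good as playing it with $S'$. The value is thus at least
$$\mathbb E\,U(\max(D-1,1))\ge\mathbb E\,U(D).$$
This proves the lower bound.

For the upper bound, use in turn (1), monotonicity in the status, and the lower bound applied to $j$ and an arm with belief 0:
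$$Q_{h+1}(S+i)\le1+F_h(\omega_i,\omega_j)\le1+Q_{h+1}(S)\le1+Q_{h+1}(S+j).\qquad∎$$

### E. Proof of Lemma 5

*Step 1: the instance.* Take $p_{01}=0$ and $p_{11}=\lambda$. Measure numbers of arms in units of $M$, rounding down. We will choose $z\in(0,1)$, $\kappa>0$ and $\varepsilon\in(0,\kappa)$, in that order.

The mass of arms that first become available in slot $t\ge0$ is
$$\Pr(D_1>t)+\kappa\Pr(D_0>t).$$
In the semi-deterministic model this is arranged through the initial statuses. In the stochastic model, start with mass $1+\kappa$ available and mass $(1-a+\kappa(1-b))/c$ unavailable. In both, $N/M\to\mu_1+\kappa\mu_0$.

A mass $\varepsilon$ of the arms available in slot 0 are *special* and have initial belief 1. The others are *ordinary* and have initial belief $z$. We compare the myopic policy with the *deferring* policy, which plays only ordinary arms in slot 0 and is myopic afterwards.

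Call an arm *fresh* if it has never been played, *proven* if it was last observed in state 1, and *live* if it is either. In slot $t$, proven arms and fresh special arms have belief at least $\lambda^t$. Fresh ordinary arms have belief $z\lambda^t$, and the remaining arms have belief 0.

Up to any fixed slot there are finitely many classes of arms, by type, belief and status. With a fixed priority among classes, the masses played are continuous functions of the class masses. Given the plays, arms move independently. By induction and the law of large numbers, all masses converge in probability to deterministic limits as $M\to\infty$.

The expected reward in slot $t$ is at most $N\lambda^t$. So the values divided by $M$ converge uniformly in $\beta\in[0,1]$, to limits continuous in $\beta$. It suffices to show that deferring is strictly better in the limit at $\beta=1$.

*Step 2: the trajectories.* We arrange that both policies follow this pattern.

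- In each slot $t<T$, mass 1 is played. It consists of all available proven arms, all available fresh special arms (except in slot 0 when deferring), and fresh ordinary arms.
- In each slot $t\ge T$, all available live arms are played.

Under this pattern, the mass of special arms first played in slot $t$ is $g_t=\varepsilon\mathbf 1\{t=0\}$ for the myopic policy and $g_t=\varepsilon\Pr(D_0=t)$ for the deferring policy. For $t<T$, the fresh mass played, $e_t$, and the reward, $s_t$, satisfy
$$e_t=1-\mathbb E[s_{t-D_1};D_1\le t],$$
$$s_t=\mathbb E[\lambda^{D_1}s_{t-D_1};D_1\le t]+z\lambda^te_t+(1-z)\lambda^tg_t .$$
Take these recursions as definitions for now. Put $s_t=1$ for $t<0$, and let
$$\bar s_t=\mathbb E\big[s_{t-D_1}\lambda^{\min(D_1,t)}+(1-s_{t-D_1})\lambda^t\big],\qquad m_t=\mathbb E[1-s_{t-D_1}].$$

The expression $s\lambda^{\min(k,t)}+(1-s)\lambda^t$ is nondecreasing in $s$ and nonincreasing in $t$. It decreases strictly from $t-1$ to $t$ if $k\ge t$ or $s<1$. At $z=1$ we have $s_t=\bar s_t$, so induction gives $s_0>\dots>s_{T-1}>\bar s_T$. By continuity, for $z<1$ close to 1 and $\varepsilon=0$,
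$$1>s_0>\dots>s_{T-1}>\bar s_T,\qquad e_t>g_t\quad(t<T).\tag{12}$$
The last inequality holds because $e_t\ge1-s_0$.

Define $C_t=0$ for $t<0$ and $C_t=\mathbb E\,C_{t-D_0}+m_t$ for $0\le t\le T$. By (12), $m_t$ is nondecreasing on this range. Also $m_T>m_{T-1}$, because $\Pr(D_1\le T)>0$. Hence $C_t$ is nondecreasing, and we can choose $\kappa$ with
$$C_{T-1}<\kappa<C_T.\tag{13}$$
Take $\varepsilon>0$ small enough that (12) and (13) persist for both policies.

We now verify the pattern. Let $1+r_t$ be the available live mass in slot $t$, and put $r_t=\kappa$ for $t<0$. The rested live mass is $r_t^+$. Counting returning and initial arms gives
$$r_t=\mathbb E\,r^+_{t-D_0}-m_t .\tag{14}$$
By induction, $r_t=\kappa-C_t>0$ for $t<T$. Together with $e_t>g_t$, this proves the pattern before $T$. It also gives $r_T=\kappa-C_T<0$.

For $t\ge T$, let $s_t$ be the actual reward; (14) still holds. We claim that $r_t\le r_T$ and $s_t\le\bar s_T$. If this holds from $T$ to $t-1$, then
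$$s_{t-k}\le s_{T-k},\qquad r^+_{t-k}\le r^+_{T-k}\qquad(k\ge1).$$
So (14) gives $r_t\le r_T<0$, and all available live arms are played. Their mass is below 1 and the fresh ones have belief at most $\lambda^t$, so $s_t\le\bar s_t\le\bar s_T$. This proves the claim and the pattern.

*Step 3: the comparison.* Charge $\nu_t$ per play in slot $t$, with $\nu_t=0$ for $t\ge T$. Both policies pay $\sum_{t<T}\nu_t$, so we may compare rewards net of charges.

Once played, an arm is played at every opportunity until it fails, and it incurs no charge after that. An arm played in slot $t$ with belief $\omega$ therefore yields a net total of $\omega H_t-\nu_t$, where
$$H_t=1+\mathbb E\big[\lambda^{D_1}H_{t+D_1}-\nu_{t+D_1}\big],\qquad H_t=K\quad(t\ge T).$$
Choose the charges backwards by $\nu_t=z(\lambda^tH_t-W_t)$, which is indeed zero for $t\ge T$. Substitution gives
$$1-\nu_t=z\psi_t+(1-z\lambda^t)\,\mathbb E[1-\nu_{t+D_1}].$$
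Comparing with (8), we see that $\nu_0-\mathbb E\,\nu_{D_0}\to\Lambda<0$ as $z\uparrow1$. The charges do not depend on $\kappa$ or $\varepsilon$, so $z$ can be chosen in Step 2 to make this quantity negative.

An ordinary arm first played in slot $t$ yields $zW_t$. Fresh arms are rested only in slots $t<T$, where $W_t=\mathbb E\,W_{t+D_0}$. So the ordinary arms contribute the same total under both policies.

A special arm first played in slot $t$ yields $W_t+(z^{-1}-1)\nu_t$. Since $W_0=\mathbb E\,W_{D_0}$, the myopic value minus the deferring value is
$$\varepsilon\,(z^{-1}-1)\,\big(\nu_0-\mathbb E\,\nu_{D_0}\big)<0 .\qquad∎$$
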